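# Simplified three player Kuhn poker with $N$ cards: the maximum number of distinct equilibrium solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Billingham showed that a simplified version of one-third street, three player Kuhn poker has three distinct equilibrium solutions when the pot is large enough. We determine how far this multiplicity can be increased by enlarging the deck. We use $N$ cards and keep only his main simplification: the bettor must check every card except the best and the worst. We describe all of the equilibrium solutions for every $N\ge4$ and every pot size $P>0$. We then prove that the largest number of connected components of equilibrium solutions, over all $P$, is
$$\exp\{(\gamma+o(1))N^{2/3}\},\qquad \gamma\approx1.509 .$$
Suitable integer pot sizes $P\approx0.476N^{5/3}$ achieve this rate. With 52 differently ranked cards and $P=298$, there are more than 2.7 million components.

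We also show that, for large $N$ and a suitable pot size $P\sim N^2/3$, a single component has a Betti number of order at least $2^N/\sqrt N$. Finally, as $N\to\infty$, the bettor's profit per deal of the best card is the same in all equilibrium solutions, up to $o(1)$, if $P\ll N^{3/2}$. It ranges from one bet to two if $P\gg N^{3/2}$.

## 1 Introduction

Toy poker games show clearly what changes when a third player joins a zero sum game. With two players, as in Kuhn's original game [1], the mixed strategy equilibria form a convex set on which each player's expectation is constant. With three, they can fall into separate pieces with different expectations. When the payoffs can be chosen freely, sets of equilibria can be almost arbitrarily complicated [2], [3]. This tells us little about Kuhn poker, where the deal is uniform, the best card wins, and the only parameters are the sizes of the deck and the pot.

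Three player Kuhn poker with four cards is due to Abou Risk and Szafron [4], and a continuous family of its equilibria was found in [5]. Billingham [6] solved the one-third street game, in which only Player 3 may open the betting. He then simplified it, mainly by allowing her to bluff only with the worst card. The simplified game has three distinct equilibrium solutions when the pot size exceeds $P^*=(5+\sqrt{73})/2$. He also found three coexisting solutions in a simplified full street game [7].

For larger decks the published results are mainly computational. In the unrestricted full street game with nine cards, Billingham [8] found up to 24 coexisting solutions numerically, and he observed that the spread of expectations appears to shrink as the deck grows. Individual equilibria of a related game with one bettor were computed in [9]. Ganzfried [10] reports that exact general purpose algorithms solve the full street game with four cards, but not yet with five. We know of no earlier proof that the number of distinct solutions is unbounded in a three player version of Kuhn poker.

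In this paper we study the simplified game of [6] with $N$ cards, placing no restriction on the two callers beyond the removal of dominated actions. Its equilibria come in continuous families, so we call two solutions *distinct* if they lie in different connected components of the equilibrium set. In Section 2 (proofs in Appendix A), we find all of the solutions. In Section 3 (proofs in Appendix B), we give our main result: the logarithm of the maximum number of distinct solutions is asymptotic to $\gamma N^{2/3}$, for an explicit constant $\gamma$. In Section 4 (proofs in Appendices C and D), we study the topology of the components and the range of the bettor's expectation. All of our results assume that the bettor checks every card except the best and the worst.

## 2 Simplified one-third street Kuhn poker with $N$ cards

There are $N\ge4$ cards, ranked
$$\mathrm J<1<2<\dots<m<\mathrm A,\qquad m=N-2 .$$
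We call $1,\dots,m$ the *middle cards*. Each player receives one card, uniformly at random and without replacement, and the pot holds $P>0$ units. Player 3 either checks, which leads to a showdown, or bets one unit. After a bet, Player 1 calls or folds. Player 2 sees this decision and then calls or folds. The best unfolded card takes the pot and the bets.

As in [6], we remove dominated actions, so that A always bets or calls and J never calls. The only other restriction is that **Player 3 must check every middle card**. She therefore bets only with a certain winner or a certain loser, like the clairvoyant player in [11]. The remaining decisions are:

- *Player 3*: the bluffing frequency $b$ with J.
- *Player 1*: the calling frequency $c_x$ with middle card $x$.
- *Player 2, after a fold*: the calling frequency $d_y$ with middle card $y$.
- *Player 2, after a call*: the overcalling frequency $o_y$ with middle card $y$.

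We write $\mathcal E\subset[0,1]^{3m+1}$ for the set of Nash equilibria. We write $E_3$ for Player 3's ex-showdown expectation, which is her expected profit relative to an immediate showdown. It is convenient to use the folding frequencies $f_x=1-c_x$ and $g_y=1-d_y$, along with
$$F=\sum_x f_x,\qquad G=\sum_y g_y,\qquad S=\sum_y g_y(F-f_y),$$
$$\tau=\frac m{P+2},\qquad S^*=\frac{m(m+1)}{P+1}.$$
A bluff succeeds with probability $S/(m(m+1))$, and breaks even when $S=S^*$.

**Theorem 1.** *If $P\le2/(N-3)$, then $\mathcal E$ is connected and $E_3=0$ on it. If $P>2/(N-3)$, then $\mathcal E$ is the disjoint union of the following compact sets $\mathcal E_0,\dots,\mathcal E_{m-1}$, some of which may be empty.*

*The set $\mathcal E_0$ is given by*
$$b=\frac{m}{(m-1)(P+1)},\qquad c_y=o_y=0\ \text{ for all }y,\qquad G=\frac{S^*}{m-1}. \tag{1}$$

*For $1\le s\le m-1$, put $\ell=m-s$ and*
$$T(u)=\frac{\ell-u-\tau}{s+u},\qquad \rho(u)=\frac{\ell+(\ell-1)\tau+(m-1)u}{s+u+\tau}. \tag{2}$$
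*The set $\mathcal E_s$ consists of the strategies that satisfy the following conditions for some $u\in[0,1)$ with $u<\ell-\tau$, where $\theta=F-T(u)$.*

- (i) *$b=\tau/(\ell-u-\tau)$.*
- (ii) *$o_y=0$ for $y\le\ell$; $\ o_{\ell+1}=u$ and $d_{\ell+1}=1$; $\ c_y=d_y=o_y=1$ for $y\ge\ell+2$.*
- (iii) *$f_1+\dots+f_\ell\ge\rho(u)$. If $u>0$, equality holds and $f_{\ell+1}=0$.*
- (iv) *For $y\le\ell$, $\ g_y=1$ if $f_y>\theta$, and $g_y=0$ if $f_y<\theta$.*
- (v) *$S=S^*$.*

*These conditions imply that $0<b<1$.*

The threshold $2/(N-3)$ also appears in [8]. Above it, every calling or overcalling decision with a middle card is reached with positive probability. The differences between solutions are therefore differences in actual play.

In $\mathcal E_s$, Player 2 always overcalls with the top $s-1$ middle cards. Conditions (i) to (v) are symmetric in the cards $1,\dots,\ell$, although these cards have different ranks. Among them, Player 2 folds those that Player 1 folds most often. When she holds such a card, Player 1 is more likely to have folded J, in which case the bet must come from A.

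### 2.1 The four card game

When $N=4$, the middle cards are Q and K. For $P>5$, the set $\mathcal E_0$ contains Solution 1 of [6]. In $\mathcal E_1$, condition (v) reads $g_Qf_K=6/(P+1)$, so $u=0$ and $b=2/P$. Condition (iii) gives $c_Q\le2/(P+4)$. Condition (iv) then requires either $f_K=P/(P+2)$, or $f_K<P/(P+2)$ and $g_Q=1$.

Hence $\mathcal E_1$ is nonempty exactly when $6/(P+1)\le P/(P+2)$, that is, when $P\ge P^*$. For $P>P^*$ it consists of two line segments, which contain Solutions 2 and 3 of [6]. Our definition of distinct solutions therefore reproduces Billingham's count of three.

## 3 The number of distinct equilibrium solutions

Suppose that $P>2/(N-3)$, $1\le s\le m-1$ and $\ell=m-s>\tau$. Put $T_s=T(0)$, $\rho_s=\rho(0)$ and
$$\theta_s=\rho_s-T_s=\frac{\tau\{(s-1)\ell+\tau\}}{s(s+\tau)}>0, \tag{3}$$
$$\kappa_s=\frac{S^*}{T_s},\qquad \lambda_s=\frac{\rho_s}{\theta_s}=1+\frac{(\ell-\tau)(s+\tau)}{\tau\{(s-1)\ell+\tau\}}. \tag{4}$$
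Let $D=\{y:g_y>0\}$ be the set of middle cards that Player 2 sometimes folds after Player 1 folds. In $\mathcal E_s$, it is a subset of $\{1,\dots,\ell\}$.

**Proposition 2.** *Under these assumptions, the following hold.*

- (a) *Every solution in $\mathcal E_s$ has $\theta_s\le\theta\le1$ and $\kappa_s\le G\le|D|\le\lambda_s$.*
- (b) *If $\theta_s\le1$ and $\lambda_s\le\ell$, every $g\in[0,1]^\ell$ with $G=\kappa_s$ and $|D|\le\lambda_s$ is used in some solution in $\mathcal E_s$.*
- (c) *For $2\le s\le m-2$, the set $\mathcal E_s$ is nonempty if and only if $\theta_s\le1$ and $\lceil\kappa_s\rceil\le\min(\lambda_s,\ell)$.*

Now suppose that the bounds in (a) leave only one possible size for $D$, with
$$\theta_s\le1,\qquad \lceil\kappa_s\rceil=\lfloor\lambda_s\rfloor=k<\ell . \tag{5}$$
Every solution in $\mathcal E_s$ then has $|D|=k$, and
$$g_y\ge\kappa_s-(k-1)>0\quad\text{for all }y\in D. \tag{6}$$
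It follows that $D$ is constant on each component. By (b), every $k$-element subset of $\{1,\dots,\ell\}$ occurs. **If (5) holds, $\mathcal E_s$ therefore has at least $\binom\ell k$ components.** Table 1 gives some examples.

| $N$ | $P$ | $s$ | $\ell$ | $\theta_s$ | $\kappa_s$ | $\lambda_s$ | $k$ | $\binom\ell k$ |
|---|---|---|---|---|---|---|---|---|
| 13 | 18 | 3 | 8 | 0.855 | 2.798 | 3.906 | 3 | 56 |
| 52 | 298 | 21 | 29 | 0.218 | 6.211 | 7.312 | 7 | 1,560,780 |
| 52 | 298 | 22 | 28 | 0.201 | 6.741 | 7.294 | 7 | 1,184,040 |

*Table 1: Lower bounds on the number of components of $\mathcal E_s$. The last two rows belong to the same game, which has at least 2,744,820 components.*

The first example can be played with one suit of an ordinary deck. Choose any three of the middle cards $1,\dots,8$.

- Player 3 bluffs with frequency $11/149$.
- Player 1 folds each chosen card with frequency $3641/4260$ and each of the other five with frequency $1099/7100$. She calls with $9$, $10$ and $11$.
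- After a fold, Player 2 folds each chosen card with frequency $2640/2831$ and calls with every other middle card. After a call, the only middle cards with which she overcalls are $10$ and $11$, and she always does so.

The 56 choices give 56 equilibrium solutions, no two of which are joined by a path of equilibria.

Let $\mathcal N(N,P)$ be the number of connected components of $\mathcal E$. Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, and define
$$\gamma=\max_{0<p<1}\frac{H(p)}{p^{2/3}}\approx1.509 .$$
The maximum is attained at $p_*\approx0.1076$.

**Theorem 3.** *In the simplified game, as $N\to\infty$,*
$$\max_{P>0}\ \ln\mathcal N(N,P)=(\gamma+o(1))N^{2/3}.$$
*This rate is achieved by a sequence of integer pot sizes $P\sim p_*^{1/3}N^{5/3}$.*

The exponent can be understood informally as follows. Take $1\ll\ell\ll m$, and suppose that Player 2 folds $k\gg1$ cards. Bluffs must succeed often enough, which requires $k\ge\kappa_s\approx m^3/(P\ell)$. Player 1 must also fold each of these cards often enough, which requires $k\le\lambda_s\approx P/m$. When the bounds meet, $k^2\ell\approx m^2$. Subject to this relation, $\binom\ell k$ is largest when $k$ and $\ell$ are both of order $m^{2/3}$.

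The solutions that we construct are also far apart. Any two with different sets $D$ differ by at least $1-p_*-o(1)\approx0.89$ in one of Player 2's calling frequencies.

## 4 The topology and the expectations of the solutions

### 4.1 A component with exponentially many holes

When there is room between $\kappa_s$ and $\lambda_s$, Player 2 can change the set $D$ continuously. The bound $|D|\le\lambda_s$ then leaves holes in the set of solutions. We count these using Betti numbers, which are the dimensions of the rational homology groups.

**Theorem 4.** *Let $r=\lfloor(N-5)/2\rfloor$ and $P=\lfloor2(N-2)(r-1)/3\rfloor\sim N^2/3$. For all sufficiently large $N$, the simplified game has a component of equilibrium solutions whose Betti number in degree $r-1$ is at least*
$$\binom{N-6}{r}=\Theta\big(2^N/\sqrt N\big).$$
*For every $P$, the sum of the Betti numbers of $\mathcal E$ is at most $2^{O(N)}$, uniformly in $P$.*

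The largest total Betti number is thus exponential in $N$, although the largest number of components is not.

### 4.2 The range of Player 3's expectation

At equilibrium, Player 3's bluffs earn nothing. The quantity $NE_3$ is therefore the average number of calls that she receives when she holds A, and cannot exceed two.

**Theorem 5.** *In the simplified game, let $N\to\infty$ with $P/N^{3/2}\to a\in[0,\infty]$.*

- *If $a=0$, then $NE_3=P/(P+1)+o(1)$, uniformly over all equilibrium solutions.*
- *If $a>0$, the set of equilibrium values of $NE_3$ converges in the Hausdorff metric to the interval*
$$\left[1,\ 1+\frac{a^2}{1+a^2}\right],$$
*which is interpreted as $[1,2]$ when $a=\infty$.*

For fixed $P$, the spread of $NE_3$ vanishes, in line with the numerical observation made for the full street game in [8]. For $P\gg N^{3/2}$, the choice of equilibrium can asymptotically double Player 3's profit.

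## 5 Conclusions

We have found all of the equilibrium solutions of simplified one-third street, three player Kuhn poker with $N$ cards. The three distinct solutions of the four card game can be increased to $\exp\{(\gamma+o(1))N^{2/3}\}$, and no choice of pot size gives more. The multiplicity arises from card removal between the two callers, with a uniform deal and a single bet.

The extreme cases need pots that grow with the deck, and our proofs use the rule that Player 3 checks her middle cards. We have not determined how many distinct solutions there can be without this rule, or in the full street game.

## Appendix A. All equilibrium solutions: proofs of Theorem 1 and Proposition 2

Let $C=\sum_xc_x$ and $\Omega=\sum_yo_y$. A subscript such as $<x$ restricts a sum to the middle cards below $x$. Multiplying each player's expectation by the number of deals, $Nm(m+1)$, we find that the coefficients of her own frequencies are
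$$\begin{aligned}
b:&\quad B=(P+1)(S-S^*),\\
c_x:&\quad U_x=-m+b\{(m-1)(P+1)-1+\Omega_{<x}-(P+2)\Omega_{>x}\},\\
d_y:&\quad V_y=\{b(P+1)-1\}(F-f_y)-1,\\
o_y:&\quad W_y=\{b(P+2)-1\}C_{<y}-(1+b)C_{>y}-b .
\end{aligned} \tag{7}$$
These arise as follows.

- A bluff wins $P$ if both opponents fold and loses one unit otherwise. There are $m(m+1)$ possible deals to the opponents.
- A call by Player 1 loses one unit in the $m$ deals in which Player 3 has A. Against a bluff, it wins $P+1$ if Player 2 folds and $P+2$ if she overcalls with a worse card. It loses one unit if she overcalls with a better card, including A.
- A call by Player 2 after a fold loses to A with weight $1+F-f_y$. It wins $P+1$ from a bluff with weight $b(F-f_y)$.
- An overcall loses to Player 3's A with weight $C-c_y$. Against a bluff, it wins $P+2$ with weight $bC_{<y}$ and loses with weight $b(1+C_{>y})$.

Each player acts at most once in a hand, so her expectation is affine in her own frequencies. A set of frequencies is an equilibrium if and only if each frequency is one when its coefficient is positive and zero when its coefficient is negative.

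### A.1 The bluffing frequency

We have $S\le m(m-1)$, with equality exactly when $c=d=0$. If $b=0$, then $U_x<0$ and $V_y<0$, so $c=d=0$ at equilibrium.

Suppose that $P\le2/(m-1)$, which means that $S^*\ge m(m-1)$. The solutions with $b=0$ form a cube, with $c=d=0$ and $o$ arbitrary. A solution with $b>0$ needs $S\ge S^*$. This forces $B=0$ and $c=d=0$, and then $W_y=-b<0$ gives $o=0$. Since $U_x$ and $V_y$ are affine in $b$ and negative at $b=0$, we can reduce $b$ to zero within $\mathcal E$. Hence $\mathcal E$ is connected. Bluffs earn nothing and A is never called, so $E_3=0$.

From now on, $P>2/(m-1)$, so that $0<S^*<m(m-1)$. We can eliminate two cases.

- If $b=0$, then $S=m(m-1)$ and $B>0$, a contradiction.
- If $b=1$, then $g_y>0$ implies $V_y\le0$, and so $F-f_y\le1/P$. Since $P>1/m$, this gives $S\le m/P<S^*$ and $B<0$, a contradiction.

Thus $0<b<1$ and $S=S^*$. Define $\sigma<m-\tau$ by
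$$b=\frac{\tau}{m-\sigma-\tau}.$$
Using $\tau(P+2)=m$, we can rewrite (7) as
$$U_x=b\{(P+2)(\sigma-1-\Omega_{>x})+\Omega_{<x}\}, \tag{8}$$
$$V_y=\frac{\sigma(F-f_y)}{m-\sigma-\tau}-1, \tag{9}$$
$$\widehat W_y:=\frac\tau bW_y=(\sigma+\tau)C_{<y}-(m-\sigma)C_{>y}-\tau . \tag{10}$$
In particular,
$$\widehat W_{y+1}-\widehat W_y=(\sigma+\tau)c_y+(m-\sigma)c_{y+1}. \tag{11}$$

### A.2 The overcalling frequencies

If $\sigma>1+\Omega$, every $U_x$ is positive. Then $F=S=0$, which is impossible. Hence $\sigma\le1+\Omega$.

Suppose that $\Omega>0$, and let $z$ be the lowest middle card with $o_z>0$. Since $W_z\ge0$, we must have $C_{<z}>0$. Some $x<z$ therefore has
$$0\le U_x=b(P+2)(\sigma-1-\Omega),$$
and so $\sigma=1+\Omega$. For $x\ge z$ we have $\Omega_{>x}<\Omega$, which gives $U_x>0$ and $c_x=1$. By (11), $W_y>0$ and $o_y=1$ for all $y>z$.

We conclude that either $\sigma<1$ and $o=0$, or $\sigma=1+\Omega\ge1$. In the second case, $o$ consists of zeros, then at most one fractional entry, then ones.

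### A.3 The case $\sigma<1$

Here (8) gives $c=0$. All of the $V_y$ are then equal, and $S=(m-1)G$. Since $0<S^*<m(m-1)$, we have $0<G<m$, so the common value of $V_y$ is zero. This gives $\sigma=1-\tau/m$ and (1).

Conversely, (1) gives $0<b<1$, $B=V_y=0$, $U_x<0$ and $W_y<0$. It therefore defines equilibrium solutions.

### A.4 The case $\sigma\ge1$

Write $\sigma=s+u$, with $s$ an integer and $0\le u<1$. Then $1\le s\le m-1$ and $u<\ell-\tau$. Conditions (i) and (v) hold, and Section A.2 shows that $o$ is as in (ii).

By (8), $U_x=0$ for $x\le\ell$, $\ U_{\ell+1}=b(P+2)u$, and $U_x>0$ for $x\ge\ell+2$. Player 1's equilibrium conditions are thus exactly that $c_x=1$ for $x\ge\ell+2$ and $uf_{\ell+1}=0$.

With $R=f_1+\dots+f_\ell$, equation (10) becomes
$$\widehat W_{\ell+1}=(\sigma+\tau)(\ell-R)-(\ell-u)(s-1)-\tau=(\sigma+\tau)\{\rho(u)-R\}.$$
This must be nonpositive, and must vanish if $u>0$, which gives (iii).

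The function $T$ is decreasing. The function $\rho$ is increasing, because its derivative has the sign of $(m-1)s-\ell+s\tau>0$. Hence
$$\theta=R+f_{\ell+1}-T(u)\ge\theta_s+f_{\ell+1}>f_{\ell+1}. \tag{12}$$
Equation (9) reads $V_y=(\theta-f_y)/T(u)$. This gives (iv), and also $d_y=1$ for $y>\ell$. Conditions (i) to (v) are therefore necessary.

Conversely, suppose that (i) to (v) hold, with $c$, $d$ and $o$ in $[0,1]^m$. Then (12) holds. Each $y\in D$ has $f_y\ge\theta$, and $D$ is nonempty by (v). Hence
$$\theta\le1,\qquad S^*=\sum_yg_y(F-f_y)\le G\,T(u). \tag{13}$$
It follows that
$$b(P+1)-1=\frac1{T(u)}\le\frac m{S^*}=\frac{P+1}{m+1}<P,$$
so $0<b<1$. The calculations above verify the equilibrium conditions for $b$, $c$, $d$ and $o_{\ell+1}$. By (11), $\widehat W_y$ is nondecreasing in $y$, which verifies them for $o_y$ with $y\le\ell$. Finally, if $s\ge2$,
$$\widehat W_{\ell+2}=(\sigma+\tau)\{\rho(u)+1-F\}+m-\sigma>0,$$
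because $F=T(u)+\theta<\rho(u)+1$. This verifies the remaining conditions.

### A.5 Separation of the sets $\mathcal E_s$

The set $\mathcal E$ is compact, and $\sigma$ is continuous on it. The set $\mathcal E_0$ is closed by (1). For $s\ge1$, a solution in $\mathcal E_s$ with $u>0$ has $\rho(u)-T(u)=\theta\le1$. However,
$$\rho(1)-T(1)=\frac{m+\tau}{s+1+\tau}+\frac{\tau\{s(\ell-1)+\tau\}}{(s+1)(s+1+\tau)}>1 .$$
By continuity, there is a $\delta>0$ such that $\mathcal E_s=\mathcal E\cap\{s\le\sigma\le s+1-\delta\}$. Each $\mathcal E_s$ is therefore compact, which completes the proof of Theorem 1. In particular, every component of $\mathcal E_s$ is a component of $\mathcal E$.

### A.6 Proof of Proposition 2

(a) The bounds on $\theta$ follow from (12) and (13). Also, (13) gives $G\ge S^*/T(u)\ge\kappa_s$, and clearly $G\le|D|$. Since $|D|\theta\le F=T(u)+\theta$, we have $|D|\le1+T_s/\theta_s=\lambda_s$.

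(b) Given $g$, consider the convex set
$$\Phi(g)=\Big\{f\in[0,\theta_s]^\ell:\ \sum_{y\le\ell}f_y=\rho_s,\ \ f_y=\theta_s\text{ for }y\in D\Big\}. \tag{14}$$
It is nonempty because $|D|\theta_s\le\rho_s\le\ell\theta_s$. Take $f\in\Phi(g)$, put $u=f_{\ell+1}=0$, and define the other frequencies by (i) and (ii). Then $F=\rho_s$, $\theta=\theta_s$ and $S=GT_s=S^*$, so (iii) to (v) hold.

(c) Necessity follows from (a) and $|D|\le\ell$. If $\lambda_s\le\ell$, sufficiency follows from (b). If $\lambda_s>\ell$, take $u=f_{\ell+1}=0$ and
$$f_y=\frac{T_s}{\ell-1},\qquad g_y=\frac{\kappa_s}{\ell}\qquad\text{for }y\le\ell .$$
These lie in $[0,1]$, since $T_s<\ell/2\le\ell-1$ and $\kappa_s\le\ell$. We have $\theta=T_s/(\ell-1)>\theta_s$, so $F>\rho_s$. Also $f_y=\theta$ for all $y\le\ell$, and $S=\kappa_sT_s=S^*$. Thus (iii) to (v) hold again.

## Appendix B. The number of components: proof of Theorem 3

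### B.1 The lower bound

Fix $p\in(0,1)$, let $m\to\infty$, and put
$$k=\lfloor p^{1/3}m^{2/3}\rfloor,\qquad P=\lfloor(k-\tfrac12)m\rfloor .$$
Then $1/\tau=k-\frac12+O(1/m)$ and $S^*\sim m/k$.

The quantity $T_s=(\ell-\tau)/(m-\ell)$ increases with $\ell$. Choose the smallest positive integer $\ell$ for which $T_s\ge S^*/k$, where $s=m-\ell$. Since $S^*/k\sim m/k^2\to0$, we have
$$\ell\sim\frac{m^2}{k^2}\sim\frac{m^{2/3}}{p^{2/3}},\qquad \frac k\ell\to p,\qquad s\sim m .$$
By the choice of $\ell$, $\ \kappa_s\le k<\kappa_{s+1}$. Therefore
$$k\ge\kappa_s>k\,\frac{T_{s+1}}{T_s}=k\Big(1-\frac1{\ell-\tau}\Big)\Big(1-\frac1{s+1}\Big)=k-p+o(1). \tag{15}$$
Since $\tau/\ell=O(m^{-4/3})$, equation (4) gives
$$\lambda_s=1+\frac1\tau\cdot\frac{s+\tau}{s-1}\cdot\frac{\ell-\tau}{\ell+\tau/(s-1)}=1+\frac{1+O(1/m)}\tau=k+\frac12+o(1).$$
Finally, $\theta_s=T_s/(\lambda_s-1)\to0$.

Thus (5) holds for large $m$. By Stirling's formula,
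$$\ln\mathcal N(N,P)\ge\ln\binom\ell k=\Big(\frac{H(p)}{p^{2/3}}+o(1)\Big)m^{2/3}.$$
Taking $p=p_*$ proves the lower bound. The separation by $1-p_*-o(1)$ stated in Section 3 follows from (6) and (15).

### B.2 Reduction to solutions with few different frequencies

For the upper bound, we may assume that $P>2/(m-1)$. The set $\mathcal E_0$ is convex, so we consider a solution in $\mathcal E_s$ with $s\ge1$. We move it along two line segments, keeping $u$, $f_{\ell+1}$, $F$ and hence $\theta$ fixed.

1. Among the cards $y\le\ell$ with $f_y=\theta$, redistribute the values $g_y$, keeping their sum fixed, until at most one lies strictly between zero and one. Each has the same weight, $T(u)$, in $S$, so $S$ does not change.
2. Now partition $\{1,\dots,\ell\}$ into $I=\{y:g_y=1\}$, $L=\{y:g_y=0\}$ and a set $Z$ with at most one element. We have $f_y\ge\theta$ on $I$ and $f_y\le\theta$ on $L$. Move $f$ linearly to its average on $I$, and to its average on $L$. This preserves these inequalities and the value of $S$.

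Both segments lie in $\mathcal E_s$. Every component of $\mathcal E_s$ therefore meets one of the sets $\mathcal E_s(I,Z)$, defined as the solutions for which $g=1$ on $I$, $g=0$ on $L$, and $f$ is constant on each of $I$ and $L$.

Each of these sets is described by at most six real variables: $u$, $f_{\ell+1}$, the values of $f$ on $I$, $Z$ and $L$, and the value of $g$ on $Z$. After clearing denominators, (i) to (v) become a fixed Boolean combination of polynomial inequalities in these variables and the parameters $m,P,s,|I|,|Z|$. By Hardt's triviality theorem [12, Section 9.3], the fibres of a semi-algebraic family have only finitely many homeomorphism types. The number of components of $\mathcal E_s(I,Z)$ is therefore bounded by an absolute constant.

There are at most $m^2$ choices of $s$ and $Z$. It remains to count the possible sets $I$.

### B.3 The number of sets $I$

All estimates in this subsection are uniform in $P$ and $s$. Suppose that $\mathcal E_s(I,Z)$ is nonempty and that $n=|I|\ge1$. Since $S^*\ge\sum_{y\in I}(F-f_y)$, $\ F\ge\rho_s$, and $f_y\ge\theta_s$ on $I$, we have
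$$S^*\ge(n-1)\rho_s,\qquad S^*\ge n(n-1)\theta_s . \tag{16}$$

As $\ell>\tau$, equation (3) gives $1\ge\theta_s\ge\tau^2/(s+\tau)$. Hence $\tau\le1+\sqrt s$, and so
$$S^*=\frac{\tau m(m+1)}{m-\tau}=(1+o(1))\tau m .$$
For $s\ge2$, (3) and (16) now give
$$(n-1)^2\le(1+o(1))\,\frac{ms}{\ell}\cdot\frac{s+\tau}{s-1}. \tag{17}$$
There are three cases.

- If $s=1$, then $\tau\le2$ and $\rho_1\ge m-2$. The first inequality in (16) gives $n=O(1)$.
- If $2\le s\le m/2$, then (17) gives $n=O(\sqrt m)$.
- If $s>m/2$, then (17) gives $n\le(1+o(1))m/\sqrt\ell$.

In the first two cases, there are at most $\exp\{O(\sqrt m\ln m)\}$ possible sets $I$.

In the third case, fix $\varepsilon>0$. For large $m$, we have $n\le n_0:=(1+\varepsilon)m/\sqrt\ell$. Put $p=\min(n_0/\ell,\frac12)$. An $\ell$-element set has at most $e^{\ell H(p)}$ subsets of size at most $n_0$. This is the usual entropy bound if $p<\frac12$, and the trivial bound $2^\ell$ otherwise. Since $p\ell\le n_0$, we have $\ell\le\{(1+\varepsilon)m/p\}^{2/3}$, and therefore
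$$\ell H(p)\le(1+\varepsilon)^{2/3}\,\frac{H(p)}{p^{2/3}}\,m^{2/3}\le(1+\varepsilon)^{2/3}\gamma\,m^{2/3}.$$

Combining this with Section B.2, we find that, for large $m$ and every $P$,
$$\mathcal N(N,P)\le O(m^2)\exp\{(1+\varepsilon)^{2/3}\gamma\,m^{2/3}\}.$$
Since $\varepsilon$ is arbitrary, this completes the proof.

## Appendix C. Betti numbers: proof of Theorem 4

### C.1 The lower bound

Take $s=3$, so that $\ell=N-5$ and $r=\lfloor\ell/2\rfloor$. For the stated pot size, $3/(2\tau)=r-1+O(1/m)$. From (3) and (4),
$$\lambda_3=\frac32+\frac3{2\tau}+O(1/m)=r+\frac12+o(1),\qquad \theta_3\to\frac23,\qquad \kappa_3\sim\frac9m .$$
For large $N$ we have $\kappa_3<1$, so
$$\Sigma=\{g\in[0,1]^\ell:\ G=\kappa_3,\ |D|\le r\}$$
is the $(r-1)$-dimensional skeleton of a simplex with $\ell$ vertices. It is connected, and its Betti number in degree $r-1$ is $\binom{\ell-1}{r}$.

By Proposition 2(a), there is a continuous map $q:\mathcal E_3\to\Sigma$ that sends a solution to $(\kappa_3/G)(g_1,\dots,g_\ell)$. Let $Y\subset\mathcal E_3$ be the set of solutions constructed in Section A.6(b), with $g\in\Sigma$ and $f\in\Phi(g)$. It is a finite union of polytopes. The map $q|_Y$ is onto, and its fibres are the nonempty compact convex sets (14).

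The Vietoris–Begle theorem [13, Section 6.9] implies that a continuous surjection between compact polyhedra with contractible fibres induces isomorphisms on rational homology. Hence $q|_Y$ does so. In particular, $Y$ is connected, and lies in a single component $\mathcal C$ of $\mathcal E$. Since $q|_Y$ factors through $\mathcal C$, the homology of $\mathcal C$ maps onto that of $\Sigma$. This proves the lower bound.

### C.2 The upper bound

For a frequency $x$ with coefficient $X$ in (7), the equilibrium conditions are
$$x\ge0,\qquad 1-x\ge0,\qquad xX\ge0,\qquad (x-1)X\ge0 .$$
Thus $\mathcal E$ is defined by $4(3m+1)$ inequalities $h_i\ge0$, each of degree at most three. The equations $h_i=w_i^2$ define a compact real variety in $\nu=5(3m+1)$ variables.

Milnor [14] showed that a real variety defined in $\nu$ variables by equations of degree at most $j$ has total Betti number at most $j(2j-1)^{\nu-1}$. The set $\mathcal E$ is the quotient of our variety by the finite group of sign changes of the $w_i$. Its rational homology is therefore the invariant part of the homology of the variety, and has dimension at most $3\cdot5^{\nu-1}=2^{O(N)}$.

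## Appendix D. Player 3's expectation: proof of Theorem 5

If $P\le2/(m-1)$, then $E_3=0$ and $P/(P+1)=O(1/m)$, so we may assume that $P>2/(m-1)$. Counting the calls that Player 3 receives when she holds A gives
$$m(m+1)NE_3=mC+\sum_y\{d_y(1+F-f_y)+o_y(C-c_y)\}.$$
Now $C=m-F$, $\ S=S^*$, and $c_y=1$ whenever $o_y>0$. Hence
$$m(m+1)NE_3=m(m+1)-S^*+(m-1)\Omega-G-(1+\Omega)F .$$
On $\mathcal E_s$ we have $|\Omega-s|\le1$ and $0\le G\le m$. We also have $(1+\Omega)F\le m$. This is clear for $s=0$, and for $s\ge1$ it follows from $1+\Omega=\sigma$ and $F\le T(u)+1=(m-\tau)/\sigma$. Therefore, uniformly in $P$ and $s$,
$$NE_3=\frac P{P+1}+\frac sm+O\Big(\frac1m\Big)\quad\text{on }\mathcal E_s. \tag{18}$$
It remains to find which values of $s/m$ occur.

Suppose that $s\ge2$ and that $\mathcal E_s$ is nonempty. From (4), Proposition 2(a) and $S^*\ge\tau m$,
$$\frac{\tau ms}{\ell}\le\kappa_s\le\lambda_s\le\frac{s(1+\tau)}{\tau(s-1)},$$
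and so
$$\frac{s-1}{m-s}\le\frac{1+\tau}{m\tau^2}=\frac{(P+2)^2}{m^3}+\frac{P+2}{m^2}.$$
If $a<\infty$, the right hand side tends to $a^2$. Every nonempty $\mathcal E_s$ then has $s/m\le a^2/(1+a^2)+o(1)$. For $a=\infty$, we simply use $s/m\le1$. Together with (18), this proves the case $a=0$. It also shows that, for $a>0$, all equilibrium values lie within $o(1)$ of the stated interval.

Conversely, let $a>0$. Fix $\alpha\in(0,1)$ with $\alpha/(1-\alpha)<a^2$, and take $s=\lfloor\alpha m\rfloor$. Then $\tau=O(m^{-1/2})$, and
$$\theta_s\to0,\qquad \lambda_s\sim\frac1\tau\to\infty,\qquad \kappa_s\sim\frac{\alpha\tau m}{1-\alpha}=O(\sqrt m).$$
The ratio $\kappa_s/\lambda_s$ tends to $\alpha/\{(1-\alpha)a^2\}<1$, where the limit is zero if $a=\infty$. By Proposition 2(c), $\mathcal E_s$ is nonempty for large $m$. By (18), its solutions have $NE_3\to1+\alpha$. These limits are dense in the stated interval, which completes the proof.
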